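# Rent-or-Buy with a Sample: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bahncard problem, trips arrive online and a traveler decides when to buy discount cards of limited duration. Zhu, Gollapudi and Panigrahi (2026) proved that a random sample of the trips lowers the deterministic competitive ratio from $2$ to $3/2+o(1)$ when each trip is cheap relative to a card. They obtained $1+o(1)$ when the trip costs are also within a constant factor of one another. We prove their main theorem, for the same algorithm and with a smaller error term, in about a page. The proof applies one maximal inequality at a small set of times read off the optimal solution. A second short argument recovers their conditional theorem. It also gives an algorithm with ratio $1+o(1)$ and no lower bound on trip costs, which answers one of their questions.

## 1. Introduction

Learning-augmented algorithms use side information to get past worst-case bounds for online problems (Mitzenmacher & Vassilvitskii, 2020). One simple kind of side information is a random sample of the input. An algorithm can optimize on the sample, but it may then overfit: its solution can be cheap on the sample and expensive on the input.

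This paper concerns the Bahncard problem with a sample, introduced by Zhu, Gollapudi and Panigrahi (2026), whom we cite as ZGP. A card costs $1$, each trip costs at most $c$, and each trip is shown in advance with probability $\varepsilon$. ZGP show that an optimal solution for the sample can be arbitrarily bad on the input, because a short gap between two cards may hide many unsampled trips. Their Algorithm 5.2 closes all gaps shorter than $c^{1/5}$. Their main result, Theorem 5.1, bounds its competitive ratio by
$$\tfrac32\,\bigl(1+\phi+c^{1/5}\bigr),\qquad\text{where }\phi\to0\text{ as }c\to0 .$$
It also asserts convergence to $3/2$ when $\varepsilon$ varies and $c/\varepsilon^5\to0$.

### 1.1. Our Contributions

Our main contribution is a simpler proof of this theorem, given in Sections 4–5.2. The original proof (ZGP, Appendix C) groups trips into atoms, distinguishes three types of bad spans, and subdivides expensive gaps. It then takes separate union bounds for two of the types and for the ends of the instance. We replace these steps by two facts.

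1. Among all intervals containing a fixed time, the largest excess of the true cost over $3/2$ times the sampled cost is $O(c/\varepsilon)$ in expectation.
2. There are at most $2\,\mathrm{OPT}/\gamma$ fixed times that together meet every interval whose length and cost both exceed $\gamma$.

So each gap that the algorithm leaves open is either cheap or can be charged to one of these times. This gives $\phi=8c^{4/5}/\varepsilon$, with no additive constant. Under the standing assumptions of ZGP, it gives the ratio $3/2+9\sqrt{c/\varepsilon}$.

We then turn to ratios close to $1$, which the main proof does not depend on. Section 5.3 recovers Theorem 5.4 of ZGP, which assumes that all trip costs lie in $[\alpha c,c]$. Section 5.4 drops this assumption with a new deterministic algorithm of ratio $1+O((c/\varepsilon)^{1/3})$. This answers the second question in their closing remarks. We keep their numbers for their two algorithms and two theorems.

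## 2. Related Work

**Rent-or-Buy Problems.** Fleischer (2001) defined the Bahncard problem and found the optimal deterministic ratio $2-\beta$, where $\beta$ is the discount factor. Karlin et al. (2003) attained the optimal randomized ratio $e/(e-1+\beta)$.

**Rent-or-Buy with Predictions.** Predictions were brought to ski rental by Purohit et al. (2018), and to the Bahncard problem by Bamas et al. (2020) and Zhao et al. (2024). Recent work treats ski rental with a randomly timed signal (Cardas et al., 2026) and with a subsampled input (Banerjee et al., 2026). Neither of these models reveals a sample in advance.

**Online Algorithms with a Sample.** Kaplan et al. (2020) proposed this model. Argue et al. (2022) and Hebbar et al. (2026) developed it for network design, facility location and covering. For the Bahncard problem, the analysis of ZGP is the only earlier one we know. We reuse its two elementary steps, inequality (1) and Lemma 5.2, and prove both below. The plan of controlling long gaps by quantities that do not depend on the algorithm is also theirs.

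**Probabilistic Tools.** Our tools are classical. Lemma 4.2 is the martingale bound for a random walk with negative drift (Ville, 1939; Kingman, 1964). The set in Lemma 5.3 is a one-dimensional net in the spirit of Haussler & Welzl (1987). Lemma 5.5 is an Occam bound (Blumer et al., 1987; McAllester, 2013), proved in expectation as in van Erven (2014).

## 3. Problem Definition

An instance $\mathcal I$ consists of trips $(c_i,t_i)$, $i\in[n]$, with costs $0<c_i\le c$ and times $t_1\le\dots\le t_n$. Trip $i$ is revealed at time $t_i$. A card bought at time $b$ costs $1$ and *covers* $[b,b+1]$. A covered trip costs $\beta c_i$. Any other trip is *rented* and costs $c_i$.

**A Sampled Instance.** The sample $\hat{\mathcal I}$ is known in advance. It contains each trip independently with probability $\varepsilon$, with its cost divided by $\varepsilon$. Let $\hat c_i=c_i/\varepsilon$ if trip $i$ is sampled, and $\hat c_i=0$ otherwise. Writing $\rho:=c/\varepsilon$, we have
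$$\mathbb E[\hat c_i]=c_i,\qquad \mathbb E[\hat c_i^{\,2}]\le\rho c_i .$$
For a set $K$ of trips, $c(K)$ and $\hat c(K)$ are the sums of $c_i$ and $\hat c_i$ over $K$. A time interval stands for the set of trips in it.

**Cost of a Solution.** A solution $\mathcal S$ is a set of purchase times. If it rents the set $U$, then
$$\mathsf{cost}(\mathcal S,\mathcal I)=\beta\,c(\mathcal I)+|\mathcal S|+(1-\beta)\,c(U).$$
The same formula with $\hat c$ defines $\mathsf{cost}(\mathcal S,\hat{\mathcal I})$.

If $\beta=1$, none of the algorithms below buys a card, and all are optimal. Otherwise, drop the first term and replace each $c_i$ by $(1-\beta)c_i\le c$. This changes no optimal solution on $\mathcal I$ or $\hat{\mathcal I}$. A competitive ratio of at least $1$ remains valid when the common term is added back. We therefore take $\beta=0$ from now on.

**The Two Optima.** Let $\mathcal S^*$ be optimal for $\mathcal I$, with cost $\mathrm{OPT}$. Let $\hat{\mathcal S}$ be optimal for $\hat{\mathcal I}$. Say that it buys $k$ cards and pays rent $\hat r$ on $\hat{\mathcal I}$. Since $\mathcal S^*$ does not depend on the sample,
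$$\mathbb E[k+\hat r]\le\mathbb E[\mathsf{cost}(\mathcal S^*,\hat{\mathcal I})]=\mathrm{OPT}.\tag{1}$$

One more estimate lets us avoid additive constants. Comparing $\hat{\mathcal S}$ with the empty solution gives $k\le\hat c(\mathcal I)$, so $k\le k^2\le\hat c(\mathcal I)^2$. If $c(\mathcal I)<1$, then $\mathrm{OPT}=c(\mathcal I)$, and hence
$$\mathbb E[k]\le c(\mathcal I)^2+\operatorname{Var}\hat c(\mathcal I)\le\bigl(c(\mathcal I)+\rho\bigr)\,\mathrm{OPT}.\tag{2}$$

## 4. Warm-Up: Intervals through a Fixed Time

For $\eta\in(0,1)$, define
$$X_\eta(K):=(1-\eta)\,c(K)-\hat c(K),\qquad \lambda:=2\eta/\rho .$$

**Lemma 4.1.** *Every fixed set $K$ of trips satisfies $\mathbb E[e^{\lambda X_\eta(K)}]\le1$.*

*Proof.* Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
$$\mathbb E[e^{-\lambda\hat c_i}]\le1-\lambda c_i+\tfrac12\lambda^2\rho c_i=1-\lambda(1-\eta)c_i\le e^{-\lambda(1-\eta)c_i}.$$
Multiply over $i\in K$, using independence. $\square$

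For a time $x$, let $D_x$ be the least nonnegative number such that
$$c(J)\le\tfrac32\,\hat c(J)+D_x\qquad\text{for every interval }J\ni x .$$

**Lemma 4.2.** *For every fixed $x$, we have $\mathbb E[D_x]\le 9\rho/2$.*

*Proof.* Take $\eta=1/3$, so that $c(J)-\frac32\hat c(J)=\frac32X_\eta(J)$. List the trips at times $\ge x$ in forward order, and the trips at times $<x$ in backward order. Let $M_+$ and $M_-$ be the maxima of $X_\eta$ over the prefixes of these two lists, including the empty prefix. An interval containing $x$ consists of one prefix of each list, so $D_x\le\frac32(M_++M_-)$.

By Lemma 4.1 and independence, the values of $e^{\lambda X_\eta}$ on the successive prefixes of either list form a nonnegative supermartingale starting at $1$. Ville's inequality (Theorem A.1) gives $\mathbb P[M_\pm\ge z]\le e^{-\lambda z}$. Integrating over $z\ge0$ gives $\mathbb E[M_\pm]\le1/\lambda=3\rho/2$. $\square$

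## 5. Bahncard with Sampling

### 5.1. Gaps and Groups

Fix $0<\delta\le1/2$. The *gaps* of $\hat{\mathcal S}$ are the maximal intervals of $\mathbb R$ that it leaves uncovered. There are at most $k+1$ of them. A gap is *long* if it is unbounded or has length at least $\delta$, and *short* otherwise.

The cards between two consecutive long gaps form a *group*. The group's *span* $[s,e]$ runs from its first purchase to its last expiry. To *tile* a group is to replace its cards by $\lceil e-s\rceil$ cards, bought at times $s,s+1,s+2,\dots$. These cards cover the span.

### 5.2. Algorithm 5.2: The Ratio $3/2$

**Algorithm 5.2 (ZGP).** Compute any optimal solution $\hat{\mathcal S}$ for the sample and tile every group. Follow the resulting solution $\mathcal S$ online.

**Analysis.** We prove the following form of the main theorem. The parameter $\gamma$ appears only in the analysis.

**Theorem 5.1.** *For all $0<\gamma<\delta\le1/2$, Algorithm 5.2 satisfies*
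$$\mathbb E[\mathsf{cost}(\mathcal S,\mathcal I)]\le\Bigl(\frac32+2\gamma+\frac{9\rho}{\gamma}\Bigr)\mathrm{OPT}.\tag{3}$$
*In particular, for $\delta=c^{1/5}\le1/2$, its competitive ratio is at most $\frac32(1+\phi+c^{1/5})$ with $\phi=8c^{4/5}/\varepsilon$. This bound tends to $3/2$ as $c\to0$ with $\varepsilon$ fixed, and more generally whenever $c/\varepsilon^5\to0$.*

The proof uses two deterministic lemmas.

**Lemma 5.2.** *The solution $\mathcal S$ buys at most $3k/2$ cards, and every trip that it rents lies in a long gap of $\hat{\mathcal S}$.*

*Proof.* The span of a group of $m$ cards has length at most $m+(m-1)/2$. Tiling it takes at most $\lceil(3m-1)/2\rceil\le3m/2$ cards. Every time outside the long gaps lies in a span, so it is covered. $\square$

**Lemma 5.3.** *Let $0<\gamma\le1/2$. There is a set $A$ of at most $2\,\mathrm{OPT}/\gamma$ times, not depending on the sample, such that every interval $J$ that is longer than $\gamma$ and misses $A$ has $c(J)<\gamma$.*

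*Proof.* For each card $[b,b+1]$ of $\mathcal S^*$, put into $A$ the endpoints of a subdivision of $[b,b+1]$ into $\lceil1/\gamma\rceil$ equal parts. This adds at most $1/\gamma+2\le2/\gamma$ times per card.

Next, go through the trips rented by $\mathcal S^*$ in order. Put $t_i$ into $A$ whenever trip $i$ makes the total rent reach or pass a new positive multiple of $\gamma$. This adds at most $1/\gamma$ times per unit of rent. Hence $|A|\le2\,\mathrm{OPT}/\gamma$.

An interval longer than $\gamma$ that meets a card of $\mathcal S^*$ contains one of that card's subdivision points. So $J$ meets no such card, and $\mathcal S^*$ rents all trips in $J$. During these trips the total rent reaches no new multiple of $\gamma$. Thus $c(J)<\gamma$. $\square$

*Proof of Theorem 5.1.* Take $A$ from Lemma 5.3, and suppose first that $A\ne\emptyset$. Let $g$ be a long gap of $\hat{\mathcal S}$.

- If $g$ contains some $x\in A$, then $c(g)\le\frac32\hat c(g)+D_x$. Gaps are disjoint, so no $x$ is used twice.
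- If $g$ misses $A$, then $c(g)<\gamma$. There are at most $2k$ such gaps: for $k\ge1$ we have $k+1\le2k$, and for $k=0$ the only gap is $\mathbb R$, which meets $A$.

The sampled costs of all gaps sum to $\hat r$. Lemma 5.2 therefore gives, for every sample,
$$\mathsf{cost}(\mathcal S,\mathcal I)\le\tfrac32k+\sum_{g\text{ long}}c(g)\le\tfrac32(k+\hat r)+2\gamma k+\sum_{x\in A}D_x .$$
Take expectations. By (1), the first two terms on the right contribute at most $(\frac32+2\gamma)\mathrm{OPT}$. Since $A$ is fixed, Lemma 4.2 bounds the last term by $(2\,\mathrm{OPT}/\gamma)(9\rho/2)$. This proves (3).

If $A=\emptyset$, then Lemma 5.3 with $J=\mathbb R$ gives $c(\mathcal I)<\gamma$. The algorithm pays at most $c(\mathcal I)+\frac32k$. By (2), its ratio is at most $1+\frac32(\gamma+\rho)$, so (3) holds again.

Finally, put $\delta=c^{1/5}$ and $\gamma=3\delta/4$ in (3). This gives the stated ratio, with $\phi=8\rho/\delta=8c^{3/5}(c/\varepsilon^5)^{1/5}$. $\square$

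**Comparison with the Original Bound.** The proof in ZGP assumes that $\delta=c^{1/5}$ satisfies $\delta<1/2$ and $\delta\le\varepsilon$. Then $2\sqrt\rho\le2\delta^2<\delta$, so we may take $\gamma=2\sqrt\rho$ in (3). The ratio is then at most
$$\tfrac32+9\sqrt{c/\varepsilon}\;\le\;\tfrac32\bigl(1+6c^{2/5}\bigr).$$
Under their assumptions, the theorem thus holds with $\phi=0$ as soon as $c^{1/5}\le1/6$.

### 5.3. Algorithm 5.3: Comparable Trip Costs

In this subsection, $\hat{\mathcal S}$ is *left-aligned*: each card is bought at the time of a sampled trip that no earlier card covers. The shortest-path computation in ZGP returns such an optimum, and their analysis also uses this property.

**Algorithm 5.3 (ZGP).** Tile the last group and every group with at least $1/\delta$ cards. In each other group with at least two cards, shift the last card left so that it expires at the last sampled trip it covers.

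Follow this plan online, with one exception. If the rent in a gap between two cards of a group reaches $1+\delta$, abandon the plan for that group and cover the rest of its span with as few cards as possible.

**Analysis.** As in ZGP, the guarantee allows an additive constant. When $\beta>0$, the reduction in Section 3 replaces $\alpha$ below by $(1-\beta)\alpha$.

**Theorem 5.4.** *Suppose that all trip costs lie in $[\alpha c,c]$, that $\delta=c^{1/5}\le1/2$, and that $\rho\le\delta/32$. Let $L=3+\log_2(1/(\alpha c))$ and $\psi=84Lc^{3/5}/\varepsilon$. The expected cost of Algorithm 5.3 is at most*
$$(1+2\delta-\delta^2+\psi)\,\mathrm{OPT}+1+\psi .$$
*For fixed $\alpha$ and $\varepsilon$, the ratio is therefore at most $1+2c^{1/5}$ for all small $c$. For fixed $\alpha$, it tends to $1$ whenever $c/\varepsilon^5\to0$.*

Short gaps may now stay open, so Lemma 5.3 no longer suffices. Instead, we use the fact that a set with a short description cannot overfit by much.

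**Lemma 5.5.** *Fix a map $w\mapsto V(w)$ from nonempty words over three letters to sets of trips. The map may depend on $\mathcal I$, but not on the sample. For every word $W$ chosen as a function of the sample, and every $\eta\in(0,1)$,*
$$\mathbb E[X_\eta(V(W))]\le\frac\rho\eta\,\mathbb E|W| .$$

*Proof.* By Lemma 4.1,
$$\mathbb E\bigl[6^{-|W|}e^{\lambda X_\eta(V(W))}\bigr]\le\sum_w6^{-|w|}\,\mathbb E\bigl[e^{\lambda X_\eta(V(w))}\bigr]\le\sum_{\ell\ge1}3^\ell6^{-\ell}=1 .$$
Jensen's inequality gives $\lambda\,\mathbb E[X_\eta(V(W))]\le(\ln6)\,\mathbb E|W|\le2\,\mathbb E|W|$. $\square$

Appendix B deduces Theorem 5.4 by writing down the number of trips in each gap.

### 5.4. Algorithm 5.4: Unconditionally Improved Bounds

Listing numbers of trips is too expensive when trips can be arbitrarily cheap. The next algorithm keeps its description short by renting in batches of a fixed cost. These batches resemble the atoms in the analysis of ZGP, but here the algorithm forms them online.

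**Algorithm 5.4.** Let $\eta=\rho^{1/3}$, and compute any optimal solution $\hat{\mathcal S}$ for the sample. Serve the trips in rounds, each starting at the first trip not yet served.

- If $\hat{\mathcal S}$ covers that trip, buy a card now. The round lasts until the card expires.
- Otherwise, rent trips until the rent paid in this round is at least $\eta$, or the input ends.

**Analysis.** No lower bound on the trip costs is needed.

**Theorem 5.6.** *If $\eta=(c/\varepsilon)^{1/3}<1/2$, the expected cost of Algorithm 5.4 is at most $\frac{1+\eta}{1-2\eta}\,\mathrm{OPT}$.*

*Proof.* The algorithm's purchase times are more than $1$ apart, and each lies in a card of $\hat{\mathcal S}$. So there are at most $k$ buying rounds.

Call a renting round *clean* if $\hat{\mathcal S}$ covers none of its trips, and *mixed* otherwise. A mixed round starts with a trip that $\hat{\mathcal S}$ does not cover, so it contains the first trip covered by some card of $\hat{\mathcal S}$. There are thus at most $k$ mixed rounds, and each costs at most $\eta+c\le2\eta$.

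Let $V$ be the union of the clean rounds, and let $\mathrm{ALG}$ be the algorithm's cost. Then
$$\mathrm{ALG}\le(1+2\eta)k+c(V),\qquad \hat c(V)\le\hat r .$$

Let $W$ list the types of the rounds: buying, clean or mixed. Given $\mathcal I$, the first trip and the type of a round determine its last trip. Hence $W$ determines $V$. Every clean round except possibly the last costs at least $\eta$, so $|W|\le2k+c(V)/\eta+1$. Since $\rho/\eta=\eta^2$, Lemma 5.5 gives
$$(1-\eta)\,\mathbb E[c(V)]\le\mathbb E[\hat r]+\eta^2(2\,\mathbb E[k]+1)+\eta\,\mathbb E[c(V)] .$$
Combining these bounds with (1),
$$(1-2\eta)\,\mathbb E[\mathrm{ALG}]\le(1-2\eta^2)\,\mathbb E[k]+\mathbb E[\hat r]+\eta^2\le\mathrm{OPT}+\eta^2 .$$
This proves the theorem if $\mathrm{OPT}\ge\eta$.

Otherwise $c(\mathcal I)=\mathrm{OPT}<\eta$. Since $\mathrm{ALG}\le c(\mathcal I)+k$, inequality (2) bounds the ratio by $1+\eta+\eta^3\le\frac{1+\eta}{1-2\eta}$. $\square$

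## 6. Closing Remarks

The $3/2$ guarantee needs the sample to be accurate only around a few times, which the true optimum fixes in advance. The factor $3/2$ is the price of tiling, and renting in batches avoids it. Two questions remain.

1. What is the best exponent of $c/\varepsilon$ in Theorem 5.6?
2. Does batching give a similar guarantee for TCP acknowledgment, or with several kinds of cards?

## A. Standard Results

**Theorem A.1** (Ville, 1939). *If $Y_0=1,Y_1,\dots,Y_m$ is a nonnegative supermartingale and $a>0$, then $\mathbb P[\max_jY_j\ge a]\le1/a$.*

To see this, stop the process when it first reaches $[a,\infty)$, or at time $m$ if it never does. The stopped value has expectation at most $1$, and Markov's inequality applies.

## B. Proof of Theorem 5.4

**Cards.** Tiling a group of $m$ cards adds at most $\lceil(m-1)\delta\rceil\le m\delta+1-\delta$ cards. For $m\ge1/\delta$, this is at most $(2\delta-\delta^2)m$. The last group may be smaller, and tiling it adds at most $m\delta+1$ cards. So the plan has at most $(1+2\delta-\delta^2)k+1$ cards.

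Suppose the plan for a group is abandoned with $j<1/\delta$ cards still to be bought. The rest of the span has length at most $j+j\delta<j+1$, so at most one extra card is needed. This can happen only in a short gap $g$ of $\hat{\mathcal S}$ with $c(g)\ge1+\delta$. Call such gaps *heavy*. Let $N$ be their number and $V'$ their union.

**Rent.** The *tail* of a card of $\hat{\mathcal S}$ is the set of trips that it covers strictly after its last sampled trip. Shifting a card uncovers at most its tail. So every rented trip lies in the union $V$ of the $k+1$ gaps and the $k$ tails of $\hat{\mathcal S}$. Tails contain no sampled trips, so $\hat c(V)=\hat r$. The algorithm's cost satisfies
$$\mathrm{ALG}\le(1+2\delta-\delta^2)k+1+N+c(V).\tag{4}$$

**Description.** Go through the $2k+1$ gaps and tails in time order. For each one, write its number of trips in binary, then one bit saying whether it is a heavy gap, and then a comma. Call the resulting word $W$.

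Given $\mathcal I$, the word $W$ determines $V$ and $V'$. The first number identifies the trips of the first gap. By left alignment, the next trip fixes the first card. The second number identifies that card's tail, the third identifies the following gap, and so on.

A gap or tail $P$ has at most $c(P)/(\alpha c)$ trips. Its entry therefore has length at most
$$3+\log_2\frac{1+c(P)}{\alpha c}\le L+2c(P).$$
Summing gives $|W|\le L(2k+1)+2c(V)$.

**Expectations.** Put $\eta=\delta/4$, $\theta=\rho/\eta\le1/8$ and $\ell=\mathbb E|W|$. One extra card would cover a short gap $g$, so the optimality of $\hat{\mathcal S}$ gives $\hat c(g)\le1$. Each heavy gap thus has $X_\eta(g)\ge(1-\delta/4)(1+\delta)-1\ge\delta/2$. Applying Lemma 5.5 to $V$ and to $V'$ gives
$$(1-\eta)\,\mathbb E[c(V)]\le\mathbb E[\hat r]+\theta\ell,\qquad \tfrac\delta2\,\mathbb E[N]\le\theta\ell.\tag{5}$$

The first of these inequalities, the bound on $|W|$, and (1) give
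$$\ell\le L(2\,\mathrm{OPT}+1)+4(\mathrm{OPT}+\theta\ell).$$
Since $4\theta\le1/2$ and $L\ge3$, it follows that $\ell\le7L(\mathrm{OPT}+1)$.

Now substitute (5) into (4), and use (1) together with $1/(1-\eta)\le1+2\delta-\delta^2\le2$. This gives
$$\mathbb E[\mathrm{ALG}]\le(1+2\delta-\delta^2)\,\mathrm{OPT}+1+(2+2/\delta)\,\theta\ell .$$
The last term is at most $3\theta\ell/\delta=12\rho\ell/\delta^2\le\psi(\mathrm{OPT}+1)$, which proves the bound.

For fixed $\alpha$ and $\varepsilon$, we have $\psi=O(c^{3/5}\log(1/c))$, so $\psi\le\delta^2$ for small $c$. If instead $c/\varepsilon^5\to0$, then eventually $\varepsilon\ge\delta$, so $\psi\le84Lc^{2/5}\to0$. In both cases, the hypotheses $\delta\le1/2$ and $\rho\le\delta/32$ hold for all small $c$. $\square$
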